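# A SHORT PROOF OF THE MEROP GUARANTEE FOR ROBUST PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust PCA (RPCA) asks for the low-dimensional subspace underlying data that has been corrupted by sparse outliers. Narayanamurthy and Vaswani showed that their online algorithm, MERoP, finds a fixed subspace to any accuracy while tolerating a constant fraction of outliers per row. The existing proofs rest on restricted isometry theory and on a theorem about PCA in data-dependent noise. We give a proof in two short lemmas that needs neither. Beyond textbook linear algebra, it uses only the matrix Chernoff inequality, and it never estimates the correlation between the data and the recovery error. The argument also improves the dependence on the condition number $f$, from $f^2$ to $f$, in both the outlier tolerance and the batch length.

***Index Terms*—** Online Robust PCA, sparse recovery, matrix Chernoff inequality

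## 1. INTRODUCTION

RPCA has provably correct batch solutions, both convex [1] and non-convex [2], but they store the whole data matrix. MERoP (Memory-Efficient Robust PCA) [3] instead cleans each incoming vector using its current subspace estimate, and refreshes that estimate from short batches of cleaned vectors. It belongs to the Recursive Projected Compressive Sensing (ReProCS) family [4]. Its main guarantee, [3, Theorem 2.1], is obtained there as a special case of a subspace tracking result [5]. This paper proves the guarantee directly.

**Problem Statement.** The observations are
$$y_t=\ell_t+x_t\in\mathbb R^n,\qquad \ell_t=Pa_t,\qquad t=1,\dots,d. \tag{1}$$
Here $P$ is an unknown $n\times r$ *basis matrix* (its columns are orthonormal), and $x_t$ is an outlier vector with support $\mathcal T_t$. The first $t_{\rm train}$ frames supply a coarse estimate $\hat P_{\rm init}$. The task is to recover $\mathrm{span}(P)$, together with $\ell_t$ and $\mathcal T_t$ for the remaining frames.

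We write $'$ for transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order. The matrix $M_{\mathcal T}$ consists of the columns of $M$ indexed by $\mathcal T$, and the vector $h_{\mathcal T}$ of the corresponding entries of $h$. We put $M_{\mathcal T}^\dagger:=(M_{\mathcal T}{}'M_{\mathcal T})^{-1}M_{\mathcal T}{}'$. The subspace error of an $n\times r$ basis matrix $Q$ is $\sin\theta_{\max}(Q,P):=\|(I-QQ')P\|$.

**Contributions.** We prove the static RPCA theorem of [3] in full, with two simplifications.

1. Incoherence gives, in one line, a lower bound for the algorithm's projector on the cone that contains the $l_1$ minimization error. This single bound handles both support recovery and least squares.
2. The covariance of each recovery error is dominated by a diagonal matrix supported on $\mathcal T_t$. This bounds the error matrix of a batch so well that the optimality of the truncated SVD already shows that the subspace error halves.

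Section 3 credits the ingredients and compares the argument with earlier proofs.

## 2. ALGORITHM AND MAIN RESULT

### 2.1. MERoP Algorithm

Let $x_{\min}$ be the smallest magnitude of a nonzero outlier entry after training, and let $\xi:=x_{\min}/15$. Given a basis matrix $Q$, set $\Psi:=I-QQ'$. The *frame step* with $Q$ computes
$$\hat x_{t,cs}\in\arg\min_z\{\|z\|_1:\ \|\Psi(y_t-z)\|\le\xi\}, \tag{2}$$
$$\hat{\mathcal T}_t=\{i:\ |(\hat x_{t,cs})_i|>x_{\min}/2\}, \tag{3}$$
$$\hat\ell_t=y_t-I_{\hat{\mathcal T}_t}\Psi_{\hat{\mathcal T}_t}^\dagger\Psi y_t. \tag{4}$$
If $\hat{\mathcal T}_t$ is empty, (4) means $\hat\ell_t=y_t$. Let $\mathcal J_1,\dots,\mathcal J_K$ be the first $K$ consecutive batches of $\alpha$ frames after $t_{\rm train}$. The algorithm presupposes $d\ge t_{\rm train}+K\alpha$.

> **Algorithm 1** (MERoP and Offline MERoP, restated from [3])
>
> 1. Set $\hat P_0:=\hat P_{\rm init}$.
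> 2. For $k=1,\dots,K$, run the frame step with $\hat P_{k-1}$ for each $t\in\mathcal J_k$. Let $\hat P_k$ hold the top $r$ left singular vectors of $[\hat\ell_t]_{t\in\mathcal J_k}$.
> 3. Set $\hat P:=\hat P_K$, and run the frame step with $\hat P$ on all later frames.
> 4. *(Offline.)* For every $t>t_{\rm train}$, keep $\hat{\mathcal T}_t$ and recompute (4) with $Q=\hat P$.

Ties are broken by any fixed rule. The offline step in [3] has $y_t$ in place of $\Psi y_t$. The two are equivalent because $\Psi_{\mathcal T}{}'\Psi=\Psi_{\mathcal T}{}'$.

### 2.2. Assumptions and Main Result

**Subspace coefficients.** The $a_t$ are independent and zero mean, with a common covariance $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, and $(a_t)_j^2\le\eta\lambda_j$ for all $t,j$. Let $\lambda^+$ and $\lambda^->0$ be the largest and smallest $\lambda_j$, and let $f:=\lambda^+/\lambda^-$. In particular,
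$$\|a_t\|^2\le\eta r\lambda^+. \tag{5}$$
The supports $\mathcal T_t$ and the given estimate $\hat P_{\rm init}$ are fixed. They may also be random and jointly independent of $(a_t)_{t>t_{\rm train}}$, in which case we condition on them. The outlier *values* after training may depend on the data in any way.

**Incoherence.** Every row of $P$ has norm at most $\sqrt{\mu r/n}$.

**Outlier fractions.** Let max-outlier-frac-col be $\max_{t>t_{\rm train}}|\mathcal T_t|/n$. Let max-outlier-frac-row be the maximum of $|\{t\in\mathcal J:i\in\mathcal T_t\}|/\alpha$ over all rows $i$ and all intervals $\mathcal J$ of $\alpha$ frames after training.

**Theorem 2.1 (Static RPCA).** *Let $\varepsilon>0$. Run Algorithm 1 with integers $K\ge\max\{1,\log_2(1/\varepsilon)\}$ and $\alpha\ge 20000\,\eta f r\log n$. Suppose that*

1. *the coefficient and incoherence assumptions above hold;*
2. $\sin\theta_{\max}(\hat P_{\rm init},P)\le\Delta_0:=0.05/\sqrt r$;
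3. $0.75\sqrt{\eta\lambda^+}\le x_{\min}/15$;
4. *max-outlier-frac-row $\le b_0:=0.02/f$ and max-outlier-frac-col $\le0.09/(\mu r)$.*

*Then, with probability at least $1-2Kn^{-10}$, Offline MERoP achieves*
$$\sin\theta_{\max}(\hat P,P)\le\varepsilon,\qquad \hat{\mathcal T}_t=\mathcal T_t,\qquad\|\hat\ell_t-\ell_t\|\le\varepsilon\|\ell_t\|$$
*for every frame that it processes, that is, for all $t>t_{\rm train}$.*

The proof is in Section 2.3.

**Remark 2.2 (Relation to the original statement).** Since $f\ge1$ and $K\le d$, this contains [3, Theorem 2.1]. That theorem takes $\alpha=Cf^2r\log n$, $K=C\log(1/\varepsilon)$ and $b_0=0.02/f^2$, and asserts probability $1-10dn^{-10}$. Two conventions left implicit in [3] are explicit in its full version [5, Theorem 2.2]: $\eta$ is a numerical constant, and the coefficients are independent of the supports. Condition 2 is part (iii) of the initialization assumption of [3]; we do not need its other parts.

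### 2.3. Proof of Theorem 2.1

We use three standard facts. The first two can be found in [6, Chapter 2].

**(F1)** For $n\times r$ basis matrices, $\|PP'-QQ'\|=\sin\theta_{\max}(Q,P)$.

**(F2)** *(Eckart–Young–Mirsky.)* If $Q$ holds the top $r$ left singular vectors of $M$, then $\|(I-QQ')M\|\le\|M-B\|$ for every $B$ of rank at most $r$.

**(F3)** *(Matrix Chernoff.)* Let $V$ have independent columns in $\mathbb R^m$, each of squared norm at most $R$, and let $\nu>0$. Each conclusion below fails with probability at most $m\exp(-\nu/(35R))$.

- (a) If $\mathbb E[VV']\preceq\nu I$, then $\|V\|^2\le\frac54\nu$.
- (b) If $\mathbb E[VV']\succeq\nu I$, then $VV'\succeq\frac34\nu I$.

Fact (F3) is [7, Theorem 1.1] with $\delta=1/4$, since both $\frac54\log\frac54-\frac14$ and $\frac34\log\frac34+\frac14$ exceed $\frac1{35}$. That theorem takes $\nu$ to be the extreme eigenvalue of the mean. In (b), a larger eigenvalue only helps. In (a), add deterministic summands $cI$ with $0\le c\le R$ until the top eigenvalue of the mean equals $\nu$.

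**Lemma 2.3 (One frame).** *Let $\sin\theta_{\max}(Q,P)\le\Delta\le\Delta_0$. For each $t>t_{\rm train}$, the frame step with $Q$ gives $\hat{\mathcal T}_t=\mathcal T_t$ and*
$$\hat\ell_t-\ell_t=I_{\mathcal T_t}M_ta_t,\qquad\text{where } M_t:=-\Psi_{\mathcal T_t}^\dagger\Psi P\ \text{ satisfies }\ \|M_t\|\le\tfrac43\Delta. \tag{6}$$

*Proof.* Write $\mathcal T=\mathcal T_t$, and let $h$ lie in the cone $\|h_{\mathcal T^c}\|_1\le\|h_{\mathcal T}\|_1$. Then $\|h\|_1\le2\sqrt{|\mathcal T|}\,\|h\|$. Incoherence and condition 4 give
$$\|P'h\|\le\sqrt{\mu r/n}\,\|h\|_1\le2\sqrt{0.09}\,\|h\|=0.6\|h\|.$$
By Pythagoras, $\|(I-PP')h\|\ge0.8\|h\|$. Since $\Delta\le0.05$, (F1) yields
$$\|\Psi h\|\ge\tfrac34\|h\|\quad\text{for every $h$ in the cone.} \tag{7}$$

The vector $x_t$ is feasible in (2), because (5) and condition 3 give
$$\|\Psi\ell_t\|\le\Delta\|a_t\|\le0.05\sqrt{\eta\lambda^+}\le\xi.$$
Hence $h:=\hat x_{t,cs}-x_t$ satisfies $\|\Psi h\|\le2\xi$. It lies in the cone, since
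$$\|x_t\|_1\ge\|x_t+h\|_1\ge\|x_t\|_1-\|h_{\mathcal T}\|_1+\|h_{\mathcal T^c}\|_1.$$
By (7), $\|h\|\le\frac83\xi<x_{\min}/2$. The thresholding (3) therefore returns exactly $\mathcal T$.

Vectors supported on $\mathcal T$ also lie in the cone. So (7) shows that $\Psi_{\mathcal T}$ has full column rank and $\|\Psi_{\mathcal T}^\dagger\|\le\frac43$. Consequently $I_{\mathcal T}\Psi_{\mathcal T}^\dagger\Psi x_t=x_t$, and substituting $y_t=Pa_t+x_t$ in (4) gives (6). ∎

**Lemma 2.4 (One batch).** *Let $Q$ be nonrandom, with $\sin\theta_{\max}(Q,P)\le\Delta$ and $0<\Delta\le\Delta_0$. Run the frame step with $Q$ on a batch $\mathcal J_k$, and let $Q_+$ hold the top $r$ left singular vectors of $\hat L:=[\hat\ell_t]_{t\in\mathcal J_k}$. Then $\sin\theta_{\max}(Q_+,P)\le\Delta/2$ with probability at least $1-2n^{-10}$.*

*Proof.* By (6), $\hat L=PA+E$, where $A$ has columns $a_t$ and $E$ has columns $e_t=I_{\mathcal T_t}M_ta_t$. The $M_t$ are nonrandom, so the $e_t$ are independent. Put $\sigma^2:=\frac{16}9\Delta^2\lambda^+$. Then $\|e_t\|^2\le\eta r\sigma^2$, and
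$$\mathbb E[EE']=\sum_{t\in\mathcal J_k}I_{\mathcal T_t}M_t\Lambda M_t'I_{\mathcal T_t}{}'\ \preceq\ \sigma^2\sum_{t\in\mathcal J_k}I_{\mathcal T_t}I_{\mathcal T_t}{}'\ \preceq\ b_0\alpha\sigma^2I. \tag{8}$$
The last step holds because the sum is diagonal and its $i$-th diagonal entry counts the outliers in row $i$. Also $\mathbb E[AA']\succeq\alpha\lambda^-I$.

Apply (F3a) to $E$, and apply (F3b) to $A$ using (5). The ratios $\nu/R$ are $b_0\alpha/(\eta r)$ and $\alpha/(\eta fr)$. Both are at least $400\log n$, so each application fails with probability at most $n^{1-400/35}\le n^{-10}$. Outside these two events,
$$\|E\|^2\le\tfrac54b_0\alpha\sigma^2,\qquad AA'\succeq\tfrac34\alpha\lambda^-I. \tag{9}$$

Let $\Psi_+:=I-Q_+Q_+'$. Since $PA$ has rank at most $r$, (F2) gives $\|\Psi_+\hat L\|\le\|E\|$, and so
$$\|\Psi_+PA\|\le\|\Psi_+\hat L\|+\|\Psi_+E\|\le2\|E\|. \tag{10}$$
Combining (9) and (10),
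$$\|\Psi_+P\|^2\le\frac{\|\Psi_+PA\|^2}{\frac34\alpha\lambda^-}\le\frac{5b_0\sigma^2}{\frac34\lambda^-}=\frac{320}{27}\,b_0f\Delta^2=\frac{32}{135}\Delta^2<\frac{\Delta^2}4.\qquad∎$$

*Proof of Theorem 2.1.* Let $\Gamma_k$ be the event that $\sin\theta_{\max}(\hat P_j,P)\le2^{-j}\Delta_0$ for all $0\le j\le k$. Condition 2 says that $\Gamma_0$ holds.

On $\Gamma_{k-1}$, formula (6) makes $\hat P_k$ a function of $\hat P_{k-1}$ and $(a_t)_{t\in\mathcal J_k}$ alone; the outlier values do not appear. By induction, the coefficients of the first $k-1$ batches determine whether $\Gamma_{k-1}$ holds and, when it does, they determine $\hat P_{k-1}$. These coefficients are independent of those in $\mathcal J_k$. Conditioning on them and applying Lemma 2.4 gives $\Pr(\Gamma_{k-1}\setminus\Gamma_k)\le2n^{-10}$. Hence $\Pr(\Gamma_K)\ge1-2Kn^{-10}$.

On $\Gamma_K$, we have $\sin\theta_{\max}(\hat P,P)\le2^{-K}\Delta_0\le\varepsilon$. Every frame is processed with a basis of error at most $\Delta_0$, so Lemma 2.3 gives $\hat{\mathcal T}_t=\mathcal T_t$ for all $t>t_{\rm train}$. The offline step thus evaluates (4) with the true support and $Q=\hat P$, and (6) gives
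$$\|\hat\ell_t-\ell_t\|\le\tfrac43\,2^{-K}\Delta_0\|a_t\|\le\varepsilon\|a_t\|=\varepsilon\|\ell_t\|.\qquad∎$$

## 3. DISCUSSION

The closest earlier work is the proof of Narayanamurthy and Vaswani in [5] and their later treatment in [8], which is the simplest we know of. Both also cover changing subspaces and small dense noise. We do not treat these extensions, including the dynamic result that [3] quotes from [5]. Table 1 therefore lists only what each proof needs in the static, noiseless case. The subsequent paper [9] simplifies the tracking algorithm, but again relies on a result for PCA in sparse data-dependent noise.

**Table 1:** Ingredients and requirements of the proofs, with $\eta$ treated as a constant.

| | Earlier proofs [5, 8], with [10] | This paper |
|---|---|---|
| Sparse recovery | Restricted isometry constant of $\Psi$, then the recovery theorem of [11] | Inequality (7) |
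| Subspace perturbation | Davis–Kahan theorem for $\hat L\hat L'$, with control of the perturbed eigengap | Inequality (10) |
| Data–error correlation $\sum_t\ell_te_t'$ | Matrix Cauchy–Schwarz for the mean, matrix Bernstein for the deviation | Not needed |
| Error energy $\sum_te_te_t'$ | Matrix Cauchy–Schwarz and matrix Bernstein | Inequality (8) and matrix Chernoff |
| Data energy $\sum_ta_ta_t'$ | A covariance concentration bound | Matrix Chernoff |
| Outlier fraction per row | $c/f^2$ | $0.02/f$ |
| Batch length | $Cf^2r\log n$ | $Cfr\log n$ |

Our outline is inherited from the ReProCS literature [4, 5, 10]. So are the least squares error formula in (6), the induction over batches, and the observation that $\sum_tI_{\mathcal T_t}I_{\mathcal T_t}{}'$ counts outliers by row.

The tools that we substitute are also known. The cone argument for $l_1$ minimization is standard [12]. Inequality (7) is a restricted eigenvalue condition in the spirit of [13], and analyses that avoid restricted isometry by comparing $l_1$ and $l_2$ norms appear, for example, in [14]. Inequality (10) and the subspace bound that follows from it are the spectral norm cases of [15, Theorems 2 and 5]; see also [16]. Our contribution is to show that, with the direct estimates (7) and (8), these elementary tools suffice for MERoP at its stated constants.

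The gain in $f$ comes from the same change that shortens the proof. The analyses in [8, 10] perturb the Gram matrix, whose leading error term is the correlation $\sum_t\ell_te_t'$. Its bound is of order $\alpha\sqrt{b_0}\,\Delta\lambda^+$, against an eigengap of order $\alpha\lambda^-$. The resulting contraction factor is of order $f\sqrt{b_0}$. We perturb the data matrix, so only $\|E\|$ matters. Moreover, (8) bounds the mean error energy with a factor $b_0$, where Cauchy–Schwarz gives $\sqrt{b_0}$. The contraction factor is then of order $\sqrt{fb_0}$.

## 4. REFERENCES

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *J. ACM*, vol. 58, no. 3, 2011.

[2] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *NIPS*, 2014.

[3] P. Narayanamurthy and N. Vaswani, "A fast and memory-efficient algorithm for robust PCA (MERoP)," in *IEEE ICASSP*, 2018.

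[4] C. Qiu, N. Vaswani, B. Lois, and L. Hogben, "Recursive robust PCA or recursive sparse recovery in large but structured noise," *IEEE Trans. Inf. Theory*, vol. 60, pp. 5007–5039, 2014.

[5] P. Narayanamurthy and N. Vaswani, "Nearly optimal robust subspace tracking," in *ICML*, 2018. Full version: arXiv:1712.06061, July 2018.

[6] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

[7] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[8] P. Narayanamurthy and N. Vaswani, "Fast robust subspace tracking via PCA in sparse data-dependent noise," *IEEE J. Sel. Areas Inf. Theory*, 2020. arXiv:2006.08030.

[9] P. Narayanamurthy, N. Vaswani, and A. Ramamoorthy, "Federated over-air subspace tracking from incomplete and corrupted data," arXiv:2002.12873.

[10] N. Vaswani and P. Narayanamurthy, "PCA in data-dependent noise (correlated-PCA): Nearly optimal finite sample guarantees," arXiv:1702.03070, 2017.

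[11] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 589–592, 2008.

[12] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, pp. 1207–1223, 2006.

[13] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, pp. 1705–1732, 2009.

[14] Y. Zhang, "Theory of compressive sensing via $\ell_1$-minimization: A non-RIP analysis and extensions," *J. Oper. Res. Soc. China*, vol. 1, 2013.

[15] Y. Luo, R. Han, and A. R. Zhang, "A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound," *Linear Algebra Appl.*, 2021. arXiv:2008.01312.

[16] A. Zhang and D. Xia, "Tensor SVD: Statistical and computational limits," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
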